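# The Exact Efficiency Bound for Estimating a Conditional Distribution Function from a Left-Truncated Markov Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local polynomial double-smoothing estimator of Hong and Xiong has the same asymptotic variance for α-mixing left-truncated data as for independent data. We determine how far this variance can be lowered when the covariate is the previous value of a Markov chain. The chain has a smooth positive transition density on $[0,1]$. The truncation variables are i.i.d. and continuous, with upper endpoint below 1, and the records are seen in order but without time stamps.

When every response has a positive chance of being recorded, we prove a lower bound for regular estimators. We also construct estimators, with unchanged bias, that come arbitrarily close to it. The bound is strictly below the variance of Hong and Xiong whenever truncation occurs, and the ratio can be arbitrarily small. In the local linear case it gives the exact local minimax probability of a one-sided error.

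Even when some responses can never be recorded, $F(y|x)$ is estimable at the usual rate if $x$ and $y$ exceed the lower endpoint of the truncation law. It is not identifiable if either lies below that endpoint.

**Keywords** conditional distribution function; left-truncated data; Markov chain; efficiency bound; local asymptotic minimax

**Mathematics Subject Classification** 62G05; 62M05; 62N02

## 1 Introduction

A standard use of a conditional distribution function $F(y|x)$ is to predict the next value of a stationary series from the present one. For complete data, [6] studied estimators that smooth the covariate only. [17] studied the local polynomial double-smoothing (LPDS) estimator, which smooths the response as well.

Under left truncation, a pair $(X,Y)$ is recorded only if $Y$ exceeds an independent variable $T$ with distribution function $G$. For this model, [9] treated a kernel estimator with independent data and [15] treated it with α-mixing data. [10] introduced local polynomial fitting, and [18] introduced local linear double-smoothing. Hong and Xiong [7] combined these lines and proved asymptotic normality of the LPDS estimator under α-mixing.

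These results share two features. The asymptotic variance depends only on the law of one record, so dependence neither helps nor hurts. Also, the lower endpoint $a_G$ of $T$ may not exceed that of $Y$, a restriction that is unavoidable for independent data [16].

We show that both features can be improved in the prediction problem itself, and we find by how much. Let $X$ be the previous value of a Markov chain on $[0,1]$ with a smooth positive transition density, and let the truncation variables be i.i.d. If the covariate of a record differs from the response of the record before it, then something was lost in between, and that covariate carries information about the lost values. Under the conditions of Section 3 we obtain the following.

1. If $0<G(0)<1$, the variance factor $\sigma^2$ of [7] can be brought arbitrarily close to a constant $\sigma_*^2<\sigma^2$ without changing the bias. No regular estimator with that bias goes below $\sigma_*^2$. The ratio $\sigma_*^2/\sigma^2$ can be arbitrarily small.
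2. In the same setting, under a second-order Taylor condition, $\sigma_*^2$ determines the exact local minimax probability of a one-sided error among all estimators.
3. The endpoint restriction can be replaced by $\min(x,y)>a_G$. If $\min(x,y)<a_G$, identifiability fails at every such chain.

Several of our tools are borrowed. Adding a mean-zero term to an inverse-probability-weighted estimator is the idea of [13]. Computing a bound from a score operator and its adjoint follows [14]. The Taylor class and the role of the Epanechnikov kernel come from [4], and the use of a hardest one-dimensional subproblem comes from [2]. Efficiency at the root-$n$ rate for fully observed chains was studied in [5,8]. [1] estimated a sparse finite transition matrix from observations separated by unknown i.i.d. gaps. Here the gaps depend on the lost values and the target is a nonparametric point value. To our knowledge, no efficiency bound was known for this problem.

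Section 2 describes the model and the estimators. Section 3 contains the results, Section 4 evaluates the bound in an example, and Section 5 gives the proofs.

## 2 Estimators

### 2.1 Background for the truncated Markov model

Let $(\xi_i)$ be a stationary Markov chain on $[0,1]$ with continuous positive transition density $f(t|s)$, transition distribution function $F(t|s)$ and invariant density $\pi$. Let $(\tau_i)$ be i.i.d. and independent of the chain, with continuous distribution function $G$ whose endpoints are $a_G$ and $b_G<1$.

The triple $(\xi_{i-1},\xi_i,\tau_i)$ is recorded if $\xi_i\ge\tau_i$ and is lost otherwise. We observe $n$ successive records $(X_j,Y_j,T_j)$ in their order of occurrence, without the indices $i$. The probability $P$ is conditional on the first triple being recorded. Thus one record has the law
$$\theta^{-1}\pi(s)f(t|s)I(\tau\le t)\,ds\,dt\,dG(\tau),\qquad \theta=\int\pi G,$$
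as in [7].

Put $\bar G=1-G$, $Q\varphi(s)=\int\varphi(t)f(t|s)dt$ and $q=QG$. In operator products, functions act by multiplication. Since $\min q>0$, the operator
$$W=\sum_{k\ge0}(Q\bar G)^kQ$$
has a kernel $w(u,z)$ that is bounded above and below by positive constants. It satisfies $1+W\bar G=(1-Q\bar G)^{-1}$ and $W=Q+W\bar GQ$.

Sum over the number of lost triples. Given the first $j$ records, with $Y_j=u$, the next record has the law
$$\big[\delta_u(dz)+w(u,z)\bar G(z)\,dz\big]\,f(t|z)\,dt\;I(\tau\le t)\,dG(\tau).\tag{2.1}$$
The relation $\pi Q=\pi$ gives $(\pi G)W=\pi$, so the records are stationary. Almost surely,
$$\Delta_j=I(X_{j+1}\ne Y_j)$$
indicates a loss between records $j$ and $j+1$. Define
$$L\beta(u)=E[\beta(X_{j+1})\mid Y_j=u]=(1+W\bar G)(q\beta)(u).$$
Then $L\beta=q\beta+Q(\bar GL\beta)$, and for bounded $\psi,a,\beta$,
$$\begin{aligned}
E[\psi(X_j)a(Y_j)]&=\theta^{-1}\int\psi\,Q(Ga)\,\pi,\\
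E[\psi(Y_j)\Delta_j\beta(X_{j+1})]&=\theta^{-1}\int\psi\,G\,Q(\bar GL\beta)\,\pi.
\end{aligned}\tag{2.2}$$

We estimate $G$ by the product-limit estimator of [11],
$$G_n(t)=\prod_{j:T_j>t}\Big(1-\frac1{n\Gamma_n(T_j)}\Big),\qquad \Gamma_n(s)=\frac1n\sum_jI(T_j\le s\le Y_j).$$

### 2.2 Estimators

Fix $x,y\in(0,1)$ and an integer $p\ge0$. Let $K,\Lambda$ be kernels, let $\widetilde\Lambda$ be the distribution function of $\Lambda$, and let $h_n,b_n$ be bandwidths. Write
$$U_j=\frac{X_j-x}{h_n},\qquad V_j=\frac{Y_j-x}{h_n},\qquad \widetilde\Lambda_j=\widetilde\Lambda\Big(\frac{y-Y_j}{b_n}\Big).$$
Let $\mathbf r(v)=(1,v,\dots,v^p)^{\rm T}$, $e_1=\mathbf r(0)$, $\mathbf S=\int K\mathbf r\mathbf r^{\rm T}$ and $K^*=e_1^{\rm T}\mathbf S^{-1}\mathbf rK$. The estimator of [7] is
$$\widehat F_{LPDS}=e_1^{\rm T}\mathbf S_n^{-1}\sum_j\frac{(K\mathbf r)(U_j)\widetilde\Lambda_j}{G_n(Y_j)},\qquad \mathbf S_n=\sum_j\frac{(K\mathbf r\mathbf r^{\rm T})(U_j)}{G_n(Y_j)}.$$
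Let $s_n$ be the top-left entry of $\mathbf S_n$.

By (2.2), $Q(\bar GL\beta)$ can be estimated in two ways, and we use their difference as a correction. Divide $[0,1]$ into $m=\lceil n^{1/2}h_n^{1/4}\rceil$ equal cells. Let $\widehat L\beta(t)$ be the average of $\beta(X_{j+1})$ over those $j<n$ for which $Y_j$ lies in the cell of $t$. Put
$$D_n(\beta)=\sum_{j<n}\Big\{K^*(V_j)\frac{\Delta_j\beta(X_{j+1})}{G_n(Y_j)}-K^*(U_{j+1})\frac{(\bar G_n\widehat L\beta)(Y_{j+1})}{G_n(Y_{j+1})}\Big\}.$$
With $\widehat\phi(t)=I(t\le y)-\widehat F_{LPDS}$, let $\widehat\beta_d$ minimize the least-squares criterion
$$\Sigma_n(\beta)=\frac1{s_n}\sum_{j<n}\Big\{K(U_{j+1})\Big(\frac{\widehat\phi-\bar G_n\widehat L\beta}{G_n}\Big)^2(Y_{j+1})+K(V_j)\frac{\Delta_j\beta^2(X_{j+1})}{G_n^2(Y_j)}\Big\}$$
over polynomials of degree at most $d$. Our first estimator is
$$\widehat F_d=\widehat F_{LPDS}+D_n(\widehat\beta_d)/s_n.\tag{2.3}$$

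The second estimator counts gaps instead of weighting small responses:
$$\widetilde F=1-e_1^{\rm T}\widetilde{\mathbf S}_n^{-1}\sum_j\frac{(K\mathbf r)(U_j)(1-\widetilde\Lambda_j)}{G_n(Y_j)},\tag{2.4}$$
where
$$\widetilde{\mathbf S}_n=\sum_j(K\mathbf r\mathbf r^{\rm T})(U_j)+\sum_{j<n}\frac{\Delta_j(K\mathbf r\mathbf r^{\rm T})(V_j)}{G_n(Y_j)}.$$
We take $0/0=0$, and set an estimator to zero when it is undefined.

## 3 Assumptions and the Main Results

The following conditions are in force throughout.

(C1) $G$ is continuous and $b_G<1$.

(C2) $f$ is positive and belongs to $C^{p+2}([0,1]^2)$.

(C3) $K$ and $\Lambda$ are bounded, compactly supported densities, and $\int v\Lambda(v)dv=0$.

(C4) $nh_n\to\infty$ and $nh_n(h_n^{2p+2}+b_n^4)=O(1)$.

**Remark 3.1** Condition (A0) of [7] adds the requirement $G(0)>0$. When it holds and $h_n\asymp n^{-1/(2p+3)}$, our model satisfies the conditions of [7] at the point $(x,y)$. In particular, the records mix geometrically, and $(X_1,X_{j+1})$ has a uniformly bounded density by (2.1).

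Let $\phi(t)=I(t\le y)-F(y|x)$, and define the measures
$$\mu(dt)=f(t|x)\,dt,\qquad \nu(dz)=w(x,z)\bar G(z)q(z)\,dz.$$
Square brackets denote integrals, so that $\nu[\beta]=\mu[\bar GL\beta]$. For $G(0)>0$ put
$$\Sigma(\beta)=\mu\Big[\frac{(\phi-\bar GL\beta)^2}{G}\Big]+\frac{\nu[\beta^2]}{G(x)},\tag{3.1}$$
$$\sigma^2=\Sigma(0),\qquad \sigma_d^2=\min_{\deg\beta\le d}\Sigma(\beta),\qquad \sigma_*^2=\inf_{\beta\in L^2(\nu)}\Sigma(\beta).$$
With $c_K=\theta\pi(x)^{-1}\int K^{*2}$, the variance in Theorem 3.1 of [7] is $c_K\sigma^2$.

A dual description of $\sigma_*^2$ uses
$$Aa(z)=\frac{f(z|x)a(z)+\int f(t|x)a(t)\bar G(t)w(t,z)dt}{w(x,z)},\qquad \mathcal J(a)=\mu[Ga^2]+G(x)\nu[(Aa)^2].$$
Here $Aa(z)$ is the mean of $a$ at the first lost value, given that a gap follows the response $x$ and ends at $z$.

**Proposition 3.1** *Let $0<G(0)<1$, and write $F=F(y|x)$.*

(i) *$\sigma_*^{-2}=\inf\{\mathcal J(a):\mu[\phi a]=1\}$, where $a$ may range over $L^2(\mu)$ or over polynomials.*

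(ii) *$\sigma^2>\sigma_0^2\ge\sigma_1^2\ge\cdots$, and $\sigma_d^2\to\sigma_*^2$.*

(iii) *$0\le\sigma_*^2-F(1-F)\le\{G(x)\min q^2\}^{-1}$, whereas $\sigma^2\ge F(1-F)^2/G(y)$.*

An efficiency statement must allow the model to move with $n$. Let $\mathcal F(C_0)$ consist of the transition densities $g$ such that

- $C_0^{-1}\le g\le C_0$, and $g$ has Lipschitz constant at most $C_0$;
- the distribution function $F_g$ satisfies $|F_g(y|s)-\Pi(s)|\le C_0|s-x|^{p+1}$ on $[0,1]$, for some polynomial $\Pi$ of degree at most $p$.

A *local sequence* is a sequence $f_n$ in some $\mathcal F(C_0)$ that converges uniformly to $f$. Along it, the $n$ records are generated by $f_n$, and $G$ stays fixed. Put
$$\Psi_n=\iint K^*(v)\Lambda(v')F_{f_n}(y-b_nv'\,|\,x+h_nv)\,dv\,dv'.$$
For $f_n=f$, Taylor expansion gives $\Psi_n=F(y|x)+B(x,y)$, where $B(x,y)$ is the bias in [7].

**Theorem 3.1** *Let $0<G(0)<1$ and fix $d\ge0$. Along every local sequence,*
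$$\sqrt{nh_n}\,(\widehat F_{LPDS}-\Psi_n)\xrightarrow{D}N(0,c_K\sigma^2),\qquad \sqrt{nh_n}\,(\widehat F_d-\Psi_n)\xrightarrow{D}N(0,c_K\sigma_d^2).$$

**Theorem 3.2** *Let $0<G(0)<1$ and $h_n\asymp n^{-1/(2p+3)}$. Suppose that an estimator $\widehat F$, which may use $G$, is regular in the sense that*
$$\sqrt{nh_n}\,(\widehat F-\Psi_n)\xrightarrow{D}N(0,V)$$
*along every local sequence. Then $V\ge c_K\sigma_*^2$.*

The next result puts no restriction on the estimator. Let $p=1$, $r>0$ and $M>\sup_s|\partial_s^2F(y|s)|$. For small $\eta>0$, let $\mathcal N_\eta$ be the set of transition densities $g$ with $\|g-f\|_{C^1}\le\eta$ and
$$|F_g(y|s)-F_g(y|x)-(s-x)\,\partial_xF_g(y|x)|\le\tfrac12M(s-x)^2,\qquad 0\le s\le1.\tag{3.2}$$
Define
$$\mathcal R_{n,\eta}(\widehat F)=\sup_{g\in\mathcal N_\eta}\max_{\pm}P_g\big(\pm n^{2/5}\{\widehat F-F_g(y|x)\}>r\big),\qquad c_r=\frac{4r}{\sqrt{15}}\Big(\frac{2r}M\Big)^{1/4}\Big(\frac{\pi(x)}\theta\Big)^{1/2}.$$

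**Theorem 3.3** *Let $p=1$ and $0<G(0)<1$, and let $\Phi$ be the standard normal distribution function. With the infimum taken over all estimators,*
$$\lim_{\eta\downarrow0}\liminf_n\inf_{\widehat F}\mathcal R_{n,\eta}(\widehat F)=\lim_{\eta\downarrow0}\limsup_n\inf_{\widehat F}\mathcal R_{n,\eta}(\widehat F)=\Phi(-c_r/\sigma_*).$$
*This value is approached as $d\to\infty$ by $\widehat F_d$ with the Epanechnikov kernel, $h_n=(2r/M)^{1/2}n^{-1/5}$ and $b_n=o(h_n)$.*

*In contrast, for any kernels satisfying* (C3), *any $h_n=cn^{-1/5}$ with $c>0$, and any $b_n=O(h_n)$,*
$$\liminf_n\mathcal R_{n,\eta}(\widehat F_{LPDS})\ge\Phi(-c_r/\sigma).$$

**Remark 3.2** Since $c_r$ is proportional to $r^{5/4}$, the LPDS estimator asymptotically needs at least $\sigma^2/\sigma_*^2$ times the minimax number of records for the same accuracy. The alternatives in our lower bounds have bounded derivatives up to order $p+1$. We make no claim for smaller classes that also bound higher derivatives.

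Finally, we drop the condition $G(0)>0$.

**Theorem 3.4** (i) *If $\min(x,y)>a_G$, then along every local sequence*
$$\sqrt{nh_n}\,(\widetilde F-\Psi_n)\xrightarrow{D}N(0,c_K\widetilde\sigma^2),$$
*where, with $F=F(y|x)$,*
$$\widetilde\sigma^2=F(1-F)+\int_y^1\frac{\bar G}{G}\,d\mu+(1-F)^2\mu[\bar G]\,\frac{\bar G(x)}{G(x)}.$$

(ii) *If $\min(x,y)<a_G$, there are positive transition densities $g$, arbitrarily close to $f$ in $C^{p+2}$, that give the records the same joint law as $f$ but have $F_g(y|x)\ne F(y|x)$.*

**Remark 3.3** If $x,y\ge b_G$, then $\widetilde\sigma^2=F(1-F)$. In this case $\widetilde F$ has the asymptotic variance of the complete-data estimator based on $n/\theta$ transitions. This holds even if $a_G>0$, when the law of one record, without the lag structure, does not determine $F(y|x)$. We do not treat the boundary case $\min(x,y)=a_G$.

## 4 An Example

Take $f\equiv1$. Then $q\equiv\theta$, $w\equiv1/\theta$, $\nu(dz)=\bar G(z)dz$ and $Aa=\theta a+\int\bar Ga$. Hence
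$$\mathcal J(a)=\int Ha^2+c\Big(\int\bar Ga\Big)^2,\qquad H=G+G(x)\theta^2\bar G,\quad c=G(x)(1+\theta).$$
Proposition 3.1(i) and a rank-one inversion give
$$\sigma_*^2=\int\frac{\phi^2}H-\frac{c\big(\int\phi\bar G/H\big)^2}{1+c\int\bar G^2/H},\qquad\text{while}\qquad\sigma^2=\int\frac{\phi^2}G.$$

Let $x=3/4$ and $y=1/4$. Let $G$ equal $\varepsilon$ on $[0,1/2]$ and then rise linearly to 1 over an interval whose length tends to zero. In the limit $\theta=(1+\varepsilon)/2$, and
$$\sigma^2=\frac1{32}+\frac5{32\varepsilon},\qquad \sigma_0^2=\frac1{16}+\frac1{8\varepsilon},\qquad \sigma_*^2=\frac1{16}+\frac1{8\{\varepsilon+\theta^2(1-\varepsilon)\}}.$$

Table 1: Variance factors computed from these formulas.

| $\varepsilon$ | $\theta$ | $\sigma^2$ | $\sigma_0^2$ | $\sigma_*^2$ | $\sigma_*^2/\sigma^2$ |
|---|---|---|---|---|---|
| 0.8 | 0.90 | 0.227 | 0.219 | 0.192 | 0.85 |
| 0.2 | 0.60 | 0.813 | 0.688 | 0.319 | 0.39 |
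| 0.02 | 0.51 | 7.844 | 6.313 | 0.517 | 0.07 |

As $\varepsilon\to0$, both $\sigma^2$ and $\sigma_0^2$ diverge, while $\sigma_*^2\to9/16$. A constant $\beta$ uses only the occurrence of a gap. Most of the gain in this example therefore comes from the value at which the gap ends.

## 5 Proofs of the Main Results

Write $h=h_n$. Along a local sequence, the objects $Q,w,L,\pi$ of $f_n$ appear in exact identities, and those of $f$ appear in limits. Uniform convergence of $f_n$ gives uniform convergence of $w$, by the Neumann series, and of $\pi$, by Doeblin's contraction. The density $\pi$ is uniformly Lipschitz, and so is $Q\varphi$ for $|\varphi|\le1$.

By (2.1), $(Y_j)$ has transition density $w(u,t)G(t)\ge G(t)/C_0$. The records therefore form a uniformly ergodic chain, with constants uniform over $\mathcal F(C_0)$. Maximal correlation is at most twice the square root of the uniform mixing coefficient [3], so at lag $k$ it is at most $C\rho^k$ for some $\rho<1$. Thus, if $\zeta_j$ is a function of records $j,j+1,j+2$, the same for every $j$, then
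$$|\operatorname{Cov}(\zeta_j,\zeta_{j+k})|\le C\rho^kE\zeta_1^2,\qquad \operatorname{Var}\sum_{j\le n}\zeta_j\le CnE\zeta_1^2.\tag{5.1}$$

We also use the following case of the central limit theorem in [12]. If martingale differences $d_{nj}$ are bounded by constants tending to zero and $\sum_jd_{nj}^2\to v$ in probability, then $\sum_jd_{nj}\xrightarrow{D}N(0,v)$.

Lemmas 5.1–5.3 hold along every local sequence.

**Lemma 5.1** *Let $G(x)>0$. Let $a,\beta,k$ be bounded functions, with $k$ compactly supported, and put*
$$\zeta_j=k(U_{j+1})a(Y_{j+1})+k(V_j)\Delta_j\beta(X_{j+1})/G(Y_j).$$
*Then*
$$h^{-1}E\zeta_1^2\to v:=\frac{\pi(x)}\theta\Big\{\mu[Ga^2]+\frac{\nu[\beta^2]}{G(x)}\Big\}\int k^2,$$
*and $(nh)^{-1/2}\sum_{j<n}(\zeta_j-E\zeta_j)\xrightarrow{D}N(0,v)$.*

**Proof** On $\{\Delta_j=1\}$, the pair $(Y_j,X_{j+1})$ has a bounded density. The cross term in $E\zeta_1^2$ is therefore $O(h^2)$, and (2.2) gives the limit $v$.

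Let $E_j$ be the event that $Y_j$ or $X_{j+1}$ is within $Ch$ of $x$, with $C$ so large that $\zeta_j=0$ off $E_j$. Given the history up to $X_j$, the variable $Y_j$ has a bounded density. Next, $X_{j+1}$ either equals $Y_j$ or is drawn from a bounded subdensity. So $E_j$ has conditional probability $O(h)$ given that history, which determines all earlier $E_i$.

Together with (5.1), this gives $|\operatorname{Cov}(\zeta_j,\zeta_{j+l})|\le C\min(h^2,h\rho^l)$ for $l\ge1$. Hence $\operatorname{Var}\sum_j\zeta_j=nh(v+o(1))$.

We now use the martingale approximation of Gordin and Lifšic. Let $\mathcal P$ be the transition operator of $R_j=(Y_j,X_{j+1},Y_{j+1})$, and let $H=\sum_{l\ge0}\mathcal P^l(\zeta-E\zeta)$. Then $H$ is uniformly bounded and $EH^2=O(h)$. Moreover,
$$\sum_j(\zeta_j-E\zeta_j)=\sum_jd_j+O(1),\qquad d_j=H(R_{j+1})-\mathcal PH(R_j).$$
The $d_j$ are bounded stationary martingale differences, so $Ed_1^2/h\to v$ and $Ed_1^4=O(h)$. By (5.1), $\sum_jd_j^2/(nh)\to v$ in probability, and [12] applies. ∎

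**Lemma 5.2** *If $t_0\ge0$ and $G(t_0)>0$, then*
$$\sup_{t\ge t_0}|G_n(t)-G(t)|=O_P(n^{-1/2}\log n)=o_P((nh)^{-1/2}).$$

**Proof** Both functions equal 1 on $[b_G,\infty)$, so let $t_0<b_G$. Let $G^*$ be the distribution function of $T_j$ and $G_n^*$ its empirical version.

Consider the dyadic quantile intervals of $G^*$ at levels $1,\dots,\lceil\log_2n\rceil$. By (5.1), the variances of their empirical masses sum to $O(1/n)$ at each level. A half-line ending at a grid point uses at most one interval per level. Cauchy–Schwarz and monotonicity give $\sup|G_n^*-G^*|=O_P(n^{-1/2}\log n)$.

The same argument applies to the $Y_j$. It follows that $\Gamma_n$ converges uniformly, at this rate, to $\Gamma(s)=\theta^{-1}G(s)\int_s^1\pi$. On $[t_0,b_G]$, the function $\Gamma$ is bounded away from zero and has variation at most 2. Uniformly on this interval,
$$-\log G(t)=\int_t^{b_G}\frac{dG^*}{\Gamma},\qquad -\log G_n(t)=\int_{(t,b_G]}\frac{dG_n^*}{\Gamma_n}+O_P(1/n).$$
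Replace $\Gamma_n$ by $\Gamma$ and integrate by parts to obtain the first bound. The second holds because (C4) implies $h\log^2n\to0$. ∎

**Lemma 5.3** *Let $G(0)>0$ and let $\beta$ be a polynomial. Then $\sup|\widehat L\beta-L\beta|=o_P(1)$, and*
$$\sum_{j<n}K^*(U_{j+1})\Big\{\frac{\bar G}G(\widehat L\beta-L\beta)\Big\}(Y_{j+1})=o_P(\sqrt{nh}).\tag{5.2}$$

**Proof** For a cell $B$ put
$$N_B=\sum_{j<n}I(Y_j\in B),\qquad M_B=\sum_{j<n}I(Y_j\in B)\{\beta(X_{j+1})-L\beta(Y_j)\},$$
$$H_B=\sum_{j<n}K^*(U_{j+1})(\bar G/G)(Y_{j+1})I(Y_{j+1}\in B).$$
We have $EN_B\asymp n/m$. By (5.1) and Chebyshev's inequality, $\min_BN_B\ge cn/m$ with probability $1-O(m^2/n)\to1$. Each $M_B$ is a martingale sum, so $EM_B^2\le Cn/m$.

The identity $L\beta=q\beta+Q(\bar GL\beta)$ shows that $L\beta$ is uniformly Lipschitz. Thus
$$\widehat L\beta-L\beta=M_B/N_B+O(1/m)\quad\text{on }B.$$
Since $\max_B|M_B|\le(\sum_BM_B^2)^{1/2}=O_P(\sqrt n)$, the first assertion follows.

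Let $c_B=EH_B/EN_B$, which is $O(h)$. The left side of (5.2) equals
$$\sum_Bc_BM_B+\sum_B\frac{(H_B-c_BN_B)M_B}{N_B}+O_P(nh/m).$$
The first term is a martingale sum of order $O_P(h\sqrt n)$. By (5.1), $E(H_B-c_BN_B)^2\le Cnh/m$, so Cauchy–Schwarz makes the second term $O_P(m\sqrt h)$. After division by $\sqrt{nh}$, all three terms are $O_P(h^{1/4})$. ∎

For the remaining arguments, note that $A$ and $L$ are Markov kernels. By Fubini's theorem and Jensen's inequality,
$$\mu[\bar G\,a\,L\beta]=\nu[\beta\,Aa],\qquad \mu[\bar G(L\beta)^2]\le\nu[\beta^2],\qquad \nu[(Aa)^2]\le\mu[\bar Ga^2].\tag{5.3}$$

We next construct the alternatives for the lower bounds. Here $Q,w,\pi$ belong to $f$. Let $h\asymp n^{-1/(2p+3)}$ and $\epsilon=(nh)^{-1/2}\asymp h^{p+1}$. Take a polynomial $a$ and a function $k\in C_c^\infty(\mathbb R)$. Put $\kappa(s)=k((s-x)/h)$, $\lambda=\mu[a]$ and
$$f_{n,\vartheta}(t|s)=f(t|s)\Big(1+\vartheta\epsilon\big[\kappa(s)\{a(t)-Qa(s)\}+\lambda\{\kappa(t)-Q\kappa(s)\}\big]\Big).\tag{5.4}$$
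The first term changes the transitions out of a neighborhood of $x$. The second changes how often that neighborhood is visited.

For fixed $\vartheta$ and large $n$, (5.4) is a transition density. The derivatives of $f_{n,\vartheta}-f$ of order $l\le p+1$ are $O(h^{p+1-l})$, so it defines a local sequence. Let $P_{n,\vartheta}$ be the corresponding law of the records.

**Lemma 5.4** *Let $G(0)>0$ and $\mathcal I=\theta^{-1}\pi(x)\mathcal J(a)\int k^2$. Under $P_{n,0}$ there are variables $Z_n\xrightarrow{D}N(0,\mathcal I)$ such that, for each $\vartheta$,*
$$\log\frac{dP_{n,\vartheta}}{dP_{n,0}}=\vartheta Z_n-\tfrac12\vartheta^2\mathcal I+o_P(1).$$
*Consequently, for any events $\Omega_n$,*
$$\liminf_n\{P_{n,\vartheta}(\Omega_n)+P_{n,\vartheta'}(\Omega_n^c)\}\ge2\Phi\big(-\tfrac12|\vartheta-\vartheta'|\sqrt{\mathcal I}\big).\tag{5.5}$$

**Proof** Let primes on $Q,W,w$ refer to $f_{n,\vartheta}$. We have $Q\kappa=O(h)$ and $\kappa\cdot(Qa-\lambda)=O(h)$. So $Q'-Q$ has kernel $\vartheta\epsilon(D_1+\lambda D_2)+O(\epsilon h)$, where
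$$D_1(s,t)=\kappa(s)f(t|s)\{a(t)-\lambda\},\qquad D_2(s,t)=f(t|s)\kappa(t).$$
The resolvent identity reads
$$W'-W=(1+W\bar G)(Q'-Q)(1+\bar GW').$$
It first gives $w'-w=O(\epsilon)$. Replacing $W'$ by $W$ on the right then costs $O(\epsilon^2)=O(\epsilon h)$.

The kernels $W\bar GD_1$ and $D_2\bar GW$ are $O(h)$, because $\kappa$ is integrated in each. The remaining terms are
$$D_1(1+\bar GW)(u,z)=\kappa(u)w(u,z)\{Aa(z)-\lambda\}+O(h),$$
$$(1+W\bar G)D_2(u,z)=w(u,z)\kappa(z).$$
The first formula uses Lipschitz continuity in $u$ on the support of $\kappa$. Hence, uniformly,
$$\frac{w'(u,z)}{w(u,z)}=1+\vartheta\epsilon\big[\kappa(u)\{Aa(z)-\lambda\}+\lambda\kappa(z)\big]+O(\epsilon h).$$

Let $1+\ell_j(\vartheta)$ be the likelihood ratio of record $j+1$ given record $j$. By (2.1), it equals $(f_{n,\vartheta}/f)(Y_{j+1}|X_{j+1})$, multiplied by $(w'/w)(Y_j,X_{j+1})$ if $\Delta_j=1$. In both cases,
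$$\ell_j(\vartheta)=\vartheta\epsilon\big[\zeta_j+\lambda\{\kappa(Y_{j+1})-\kappa(Y_j)\}\big]+O(\epsilon h),\tag{5.6}$$
where
$$\zeta_j=\kappa(X_{j+1})a(Y_{j+1})+\kappa(Y_j)\Delta_jAa(X_{j+1}).$$

We compute the second moment of the bracket in (5.6). The products of $\kappa(Y_{j+1})$ with $\zeta_j$ and with $\kappa(Y_j)$ have mean $O(h^2)$. By (5.3) with $\beta=1$, we have $\mu[Ga]+\nu[Aa]=\lambda$, and so
$$E[\zeta_j\mid Y_j]=\lambda\kappa(Y_j)+O(h).$$
The second moment is therefore
$$E\zeta_j^2+2\lambda^2E\kappa^2(Y_j)-2\lambda^2E\kappa^2(Y_j)+O(h^2)=h(\mathcal I+o(1)).$$
The last step is Lemma 5.1 with $\beta=G(x)Aa$, together with the continuity of $G$.

The $\ell_j(\vartheta)$ are martingale differences bounded by $C\epsilon$, and $n\epsilon^2h^2=h\to0$. Hence $\sum_j\ell_j^2(\vartheta)$ has mean tending to $\vartheta^2\mathcal I$, and its variance is $O(\epsilon^2)$ by (5.1). By [12], $Z_n=\sum_j\ell_j(1)$ tends in law to $N(0,\mathcal I)$. By (5.6), $\sum_j\ell_j(\vartheta)-\vartheta Z_n$ is a martingale sum with variance $O(h)$.

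The likelihood ratio of the first record tends uniformly to 1. Expanding $\log(1+\ell_j)$ now proves the first assertion.

The sum in (5.5) is at least the $P_{n,0}$-mean of the smaller of the two likelihood ratios. Fatou's lemma bounds its lower limit by the corresponding Gaussian integral, which is the right side of (5.5). ∎

**Proof of Proposition 3.1** (i) By (5.3) and Cauchy–Schwarz, for all $a$ and $\beta$,
$$\mu[\phi a]=\mu[(\phi-\bar GL\beta)a]+\nu[\beta Aa]\le\{\Sigma(\beta)\mathcal J(a)\}^{1/2}.\tag{5.7}$$
Also $G(0)\mu[a^2]\le\mathcal J(a)\le\mu[a^2]$. The Riesz theorem therefore gives $a_*\in L^2(\mu)$ with
$$\mu[Ga_*a]+G(x)\nu[Aa_*\,Aa]=\mu[\phi a]\quad\text{for all }a.$$
Put $\beta_*=G(x)Aa_*$. By (5.3), $Ga_*=\phi-\bar GL\beta_*$. Hence $\Sigma(\beta_*)=\mathcal J(a_*)=\mu[\phi a_*]>0$, and equality holds in (5.7). Polynomials are dense in $L^2(\mu)$, so (i) follows.

(ii) By (5.3), $\Sigma$ is continuous on $L^2(\nu)$, where polynomials are dense. Thus $\sigma_d^2\downarrow\sigma_*^2$. For a constant $c$,
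$$\Sigma(c)=\sigma^2-2c\,\mu[\phi/G]+O(c^2).$$
Now $\mu[\phi/G]=\mu[\phi\,(1/G-1/G(y))]$. The integrand is nonnegative. It is positive on an interval, because $G$ is continuous and not constant on $[0,1]$. So $\sigma_0^2<\sigma^2$.

(iii) Taking $a=\phi$ in (5.7) gives $\sigma_*^2\ge\mu[\phi^2]=F(1-F)$. For the upper bound take $\beta=\{\phi-Q(\bar G\phi)\}/q$. Then $L\beta=\phi$ and $|q\beta|\le1$, while $\nu[1]\le1$ and
$$\Sigma(\beta)=\mu[G\phi^2]+\nu[\beta^2]/G(x).$$
The bound on $\sigma^2$ follows by restricting $\mu[\phi^2/G]$ to $[0,y]$. ∎

**Proof of Theorem 3.1** Let $\Pi$ be the polynomial attached to $f_n$, and put
$$\omega_n(s)=\int\Lambda(v)F_{f_n}(y-b_nv|s)\,dv-\Pi(s).$$
For $|s-x|\le Ch$, conditions (C3) and (C4) give
$$\omega_n(s)=O(h^{p+1}+b_n^2)=O((nh)^{-1/2}),$$
and $\Pi(s)\to F(y|x)$ uniformly there.

Each kernel sum has $O_P(nh)$ nonzero terms. By Lemma 5.2, replacing $G_n$ by $G$ changes it by $o_P(\sqrt{nh})$. By (2.2) and (5.1),
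$$\mathbf S_n/(nh)\xrightarrow{P}\pi(x)\mathbf S/\theta,\qquad s_n/(nh)\xrightarrow{P}\pi(x)/\theta.$$

Local polynomial fitting reproduces $\Pi$, so
$$\widehat F_{LPDS}-\Pi(x)=e_1^{\rm T}\mathbf S_n^{-1}\sum_j(K\mathbf r)(U_j)\frac{\widetilde\Lambda_j-\Pi(X_j)}{G_n(Y_j)}.$$
With $G$ in place of $G_n$, each summand has mean
$$\frac h\theta\int(K\mathbf r)(v)\,(\pi\omega_n)(x+hv)\,dv.\tag{5.8}$$
Hence the sum is $O_P(\sqrt{nh})$, and $\mathbf S_n$ may be replaced by $nh\pi(x)\mathbf S/\theta$. Also $\Pi(x)+\int K^*(v)\omega_n(x+hv)dv=\Psi_n$.

Fix a polynomial $\beta$. By Lemmas 5.2 and 5.3, we may replace $G_n,\widehat L$ by $G,L$ in $D_n(\beta)$, at a cost of $o_P(\sqrt{nh})$. Its summands then have mean exactly zero, by (2.2). Therefore $D_n(\beta)=O_P(\sqrt{nh})$, and
$$\sqrt{nh}\Big(\widehat F_{LPDS}+\frac{D_n(\beta)}{s_n}-\Psi_n\Big)=\frac\theta{\pi(x)\sqrt{nh}}\sum_{j<n}(\zeta_j-E\zeta_j)+o_P(1).\tag{5.9}$$
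Here $\zeta_j$ is as in Lemma 5.1, with $k=K^*$ and $a=(\phi-\bar GL\beta)/G$. To reach this form we replaced $\widetilde\Lambda_j-\Pi(X_j)$ by $\phi(Y_j)$, and $L\beta$ by its limit. These changes have second moment $o(h)$ per summand, so (5.1) makes them negligible after centering.

By Lemma 5.1, the limit law in (5.9) is $N(0,c_K\Sigma(\beta))$. The case $\beta=0$ is the first assertion.

Lemmas 5.2 and 5.3, together with (2.2) and (5.1), also give $\Sigma_n(\beta)\to\Sigma(\beta)$ in probability for each polynomial $\beta$. Both are quadratic in the $d+1$ coefficients. The limit is strictly convex, since $\nu$ has a nonzero density. So $\widehat\beta_d$ converges in probability to the minimizer $\beta_d$ of $\Sigma$. By linearity, $D_n(\widehat\beta_d-\beta_d)=o_P(\sqrt{nh})$, and (5.9) with $\beta=\beta_d$ gives the second assertion. ∎

**Proof of Theorem 3.2** Use (5.4) with $\mu[\phi a]=1$. Write $I_y=I(\cdot\le y)$ and $\gamma=Q(aI_y)-QI_y\cdot Qa$, so that $\gamma(x)=1$. Then
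$$F_{f_{n,\vartheta}}(y|s)=F(y|s)+\vartheta\epsilon\{\kappa(s)+\rho_n(s)\},\tag{5.10}$$
where
$$\rho_n=\kappa\cdot(\gamma-1)+\lambda\{Q(\kappa I_y)-QI_y\cdot Q\kappa\}.$$
Uniformly, $\rho_n=O(h)$ and $\rho_n''=O(1/h)$. Moving $y$ by $O(b_n)$ changes $F_{f_{n,\vartheta}}-F$ by $O(\epsilon b_n)$. Thus the centerings satisfy
$$\Psi_{n,1}-\Psi_{n,0}=\epsilon(\delta+o(1)),\qquad \delta=\int K^*k.$$

Suppose $\delta>0$. Apply (5.5) with $\vartheta=0$, $\vartheta'=1$ and $\Omega_n=\{\widehat F>\Psi_{n,0}+\epsilon\delta/2\}$. This shows that $V>0$ and
$$\Phi\big(-\delta/(2\sqrt V)\big)\ge\Phi(-\sqrt{\mathcal I}/2).$$
Therefore
$$V\ge\frac{\delta^2}{\mathcal I}=\frac{\theta\,(\int K^*k)^2}{\pi(x)\,\mathcal J(a)\int k^2}.$$
Let $k\to K^*$ in $L^2$ and apply Proposition 3.1(i). ∎

**Proof of Theorem 3.3** *Lower bound.* Mollify $(r'-M'v^2/2)_+$ by a narrow symmetric unimodal kernel, where $r'>r$ and $M'<M$. This gives an even $k\in C_c^\infty$ with
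$$k(0)>r,\qquad 0\le k(0)-k(v)\le M'v^2/2.$$
We can make $\int k^2$ arbitrarily close to
$$\int(r-Mv^2/2)_+^2\,dv=\frac{16}{15}r^2\Big(\frac{2r}M\Big)^{1/2}=\frac{\theta c_r^2}{\pi(x)}.$$
Use (5.4) with $h=n^{-1/5}$, $\epsilon=h^2$ and $\mu[\phi a]=1$. Put $c_0=\partial_x^2F(y|x)$ and $\vartheta_\pm=c_0/M\pm1$.

We check that $f_{n,\vartheta_\pm}\in\mathcal N_\eta$ for large $n$. The $C^1$ distance from $f$ is $O(h)$. Let $c(s)$ be the Taylor remainder of $F(y|\cdot)$ in (3.2), with its sign, divided by $(s-x)^2/2$. Then $\sup|c|<M$, and $c(s)\to c_0$ as $s\to x$. By (5.10), the same ratio for $f_{n,\vartheta_\pm}$ at $s=x+hv$ is
$$c(s)-\vartheta_\pm\alpha(v)+O(h),\qquad \alpha(v)=2\{k(0)-k(v)\}/v^2\in[0,M'].$$
Now
$$c_0-\vartheta_\pm\alpha=(1-\alpha/M)c_0\mp(\alpha/M)M$$
stays in a compact subinterval of $(-M,M)$. So (3.2) holds on a fixed neighborhood of $x$. Outside that neighborhood $\alpha(v)=O(h^2)$, so (3.2) holds there too.

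By (5.10), the value of $F_g(y|x)$ at $\vartheta_+$ exceeds that at $\vartheta_-$ by more than $2rn^{-2/5}$ for large $n$. Let $t_n$ be their midpoint. Every estimator satisfies
$$\mathcal R_{n,\eta}(\widehat F)\ge\max\{P_{n,\vartheta_-}(\widehat F>t_n),\,P_{n,\vartheta_+}(\widehat F\le t_n)\}.\tag{5.11}$$
By (5.5), the lower limit of the right side is at least $\Phi(-\sqrt{\mathcal I})$. By Proposition 3.1(i) and the choice of $k$, we can make $\mathcal I$ arbitrarily close to $c_r^2/\sigma_*^2$.

*Upper bound.* For the Epanechnikov kernel, $K^*=K$, $\int v^2K=1/5$ and $\int K^2=3/5$. Take $h_n=cn^{-1/5}$ with $c=(2r/M)^{1/2}$, and $b_n=o(h_n)$. Any sequence $f_n\in\mathcal N_{\eta_n}$ with $\eta_n\to0$ is local. Along it, (3.2) gives
$$n^{2/5}|\Psi_n-F_{f_n}(y|x)|\le Mc^2/10+o(1)=r/5+o(1).$$
By Theorem 3.1, each one-sided error probability of $\widehat F_d$ has upper limit at most
$$\Phi\Big(-\frac{4r}5\Big\{\frac{5c\,\pi(x)}{3\theta\sigma_d^2}\Big\}^{1/2}\Big)=\Phi(-c_r/\sigma_d).$$
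The sequence was arbitrary, so
$$\lim_{\eta\downarrow0}\limsup_n\mathcal R_{n,\eta}(\widehat F_d)\le\Phi(-c_r/\sigma_d).$$
Let $d\to\infty$.

*The LPDS estimator.* Keep the alternatives from the lower bound, and let the estimator use $h_n=cn^{-1/5}$ with any $c>0$. On the scale $n^{-2/5}$, its two centerings differ by $2\int K^*(v)k(cv)dv+o(1)$. By Theorem 3.1, its limiting variance on this scale is $c_K\sigma^2/c$. Wherever $t_n$ lies, the right side of (5.11) therefore has lower limit at least
$$\Phi\Big(-\frac{\int K^*(v)k(cv)\,dv}{(c_K\sigma^2/c)^{1/2}}\Big)\ge\Phi\Big(-\frac1\sigma\Big\{\frac{\pi(x)}\theta\int k^2\Big\}^{1/2}\Big),$$
by Cauchy–Schwarz. Let $\int k^2\to\theta c_r^2/\pi(x)$. ∎

**Proof of Theorem 3.4** (i) Choose $t_0$ with $\max(a_G,0)<t_0<\min(x,y)$. For large $n$, (2.4) uses $G_n$ only on $[t_0,1]$, so Lemma 5.2 applies. Since $q+Q\bar G=1$, (2.2) and (5.1) give $\widetilde{\mathbf S}_n/(nh)\to\pi(x)\mathbf S/\theta$ in probability.

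With $\bar\Pi=1-\Pi$, the difference $\widetilde F-\Pi(x)$ equals
$$e_1^{\rm T}\widetilde{\mathbf S}_n^{-1}\Big[\sum_j(K\mathbf r)(U_j)\Big\{\bar\Pi(X_j)-\frac{1-\widetilde\Lambda_j}{G_n(Y_j)}\Big\}+\sum_{j<n}(K\mathbf r)(V_j)\frac{\Delta_j\bar\Pi(Y_j)}{G_n(Y_j)}\Big].$$
Replace $G_n$ by $G$. By (2.2), the means of the two summands add up to (5.8). Hence $\sqrt{nh}(\widetilde F-\Psi_n)$ has the expansion on the right of (5.9), with the bounded functions
$$\beta\equiv1-F,\qquad a(t)=1-F-I(t>y)/G(t).$$
Expanding $\mu[Ga^2]+(1-F)^2\mu[\bar G]/G(x)$ gives $\widetilde\sigma^2$, and Lemma 5.1 applies.

(ii) Let $\chi\ge0$ be a smooth function and $\psi$ a smooth probability density, both supported in $(0,a_G)$. Define
$$g(t|s)=\frac{\{1+\chi(t)\}f(t|s)+\{\chi(s)-Q\chi(s)\}\psi(t)}{1+\chi(s)}.$$
This integrates to 1 in $t$. When $\chi$ is multiplied by a small constant, $g$ is positive and as close to $f$ in $C^{p+2}$ as desired.

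Fix $u\ge a_G$. By the Neumann series, $w_g(u,\cdot)$ is the unique integrable solution $v$ of
$$v(z)=g(z|u)+\int v(s)\bar G(s)g(z|s)\,ds.$$
Substitute $v(z)=w(u,z)\{1+\chi(z)\}$. Since $\chi(u)=0$ and $\bar G\chi=\chi$, the right side becomes
$$v(z)+\psi(z)\,(1+W\bar G)(1-Q\bar G)\chi(u)=v(z)+\psi(z)\chi(u)=v(z).$$
Hence $w_g(u,z)=w(u,z)\{1+\chi(z)\}$.

For $t\ge a_G$ we have $g(t|z)=f(t|z)/\{1+\chi(z)\}$. The law (2.1) is therefore the same under $f$ and $g$ for every $u\ge a_G$. All recorded responses are at least $a_G$, and the record chain has a unique stationary law. So the records have the same joint law under $f$ and $g$.

It remains to separate the targets. If $x<a_G\le y$, choose $\chi(x)>0$. Then
$$1-F_g(y|x)=\frac{1-F(y|x)}{1+\chi(x)}.$$
If $y<a_G$, choose $\chi\not\equiv0$ supported in $(0,y)$ with $\chi(x)=0$, and choose $\psi$ supported in $(y,a_G)$. Then
$$F_g(y|x)=F(y|x)+Q\chi(x).$$
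In both cases $F_g(y|x)\ne F(y|x)$. ∎

## References

[1] F. Barsotti, Y. De Castro, T. Espinasse, P. Rochet, Estimating the transition matrix of a Markov chain observed at random times, arXiv:1405.0384, 2014.

[2] D.L. Donoho, Statistical estimation and optimal recovery, *Annals of Statistics*, **22**(1994), 238-270.

[3] P. Doukhan, Mixing: Properties and Examples, Springer-Verlag, 1994.

[4] J. Fan, Local linear regression smoothers and their minimax efficiencies, *Annals of Statistics*, **21**(1993), 196-216.

[5] P.E. Greenwood, W. Wefelmeyer, Efficiency of empirical estimators for Markov chains, *Annals of Statistics*, **23**(1995), 132-143.

[6] P. Hall, R.C. Wolff, Q. Yao, Methods for estimating a conditional distribution function, *Journal of the American Statistical Association*, **94**(1999), 154-163.

[7] M. Hong, X. Xiong, Local polynomial double-smoothing estimation of a conditional distribution function with dependent, *Annals of Applied Mathematics*, **33**:4(2017), 364-378.

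[8] M. Kessler, A. Schick, W. Wefelmeyer, The information in the marginal law of a Markov chain, *Bernoulli*, **7**(2001), 243-266.

[9] M. Lemdani, E. Ould-Saïd, N. Poulin, Asymptotic properties of a conditional quantile estimator with randomly truncated data, *Journal of Multivariate Analysis*, **100**(2009), 546-559.

[10] H.Y. Liang, J. de Uña-Álvarez, M.C. Iglesias-Pérez, Local polynomial estimation of a conditional mean function with dependent truncated data, *Test*, **20**(2011), 653-677.

[11] D. Lynden-Bell, A method of allowing for known observational selection in small samples applied to 3CR quasars, *Monthly Notices of the Royal Astronomical Society*, **155**(1971), 95-118.

[12] D.L. McLeish, Dependent central limit theorems and invariance principles, *Annals of Probability*, **2**(1974), 620-628.

[13] J.M. Robins, A. Rotnitzky, L.P. Zhao, Estimation of regression coefficients when some regressors are not always observed, *Journal of the American Statistical Association*, **89**(1994), 846-866.

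[14] A.W. van der Vaart, On differentiable functionals, *Annals of Statistics*, **19**(1991), 178-204.

[15] J.F. Wang, H.Y. Liang, G.L. Fan, Asymptotic properties of conditional quantile estimator under left-truncated and α-mixing conditions, *Communications in Statistics-Theory and Methods*, **40**(2011), 2462-2486.

[16] M. Woodroofe, Estimating a distribution function with truncated data, *Annals of Statistics*, **13**(1985), 163-177.

[17] K.L. Xu, Nonparametric inference for conditional quantiles of time series, *Econometric Theory*, **29**(2013), 673-698.

[18] M. Yao, J.F. Wang, L. Lin, Asymptotic normality for a nonparametric estimator of conditional quantile with left-truncated data, *Communications in Statistics-Theory and Methods*, **46**(2017), 6280-6292.
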